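# ON THE OPTIMAL RANK OF APPROXIMATE SOLUTIONS TO SYMMETRIC PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ linear inequalities, with coefficients of Euclidean norm at most one, on the trace-one section of a symmetric cone. For every cone we determine the worst-case accuracy of solutions of a given rank, up to absolute factors in the rank and in the accuracy. If the cone has $l$ irreducible components, $m\ge 2$ and $\epsilon\le1$, a feasible system has an $\epsilon$-approximate solution of rank $O(\min\{(l\ln m)^{1/3}\epsilon^{-2/3},\,(\ln m)^{1/2}\epsilon^{-1}\})$. Hazan's algorithm guarantees $O(\epsilon^{-2}\ln m)$. We modify that algorithm so that all its iterates obey the new bound, while the number of eigenvector steps keeps the same order.

**Key words.** Symmetric programming, Euclidean Jordan algebras, low-rank approximate solutions, Frank–Wolfe algorithm, discrepancy

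**AMS subject classifications.** 90C25, 90C22, 17C99

**1. Introduction.** In [6] L. Faybusovich carried Hazan's algorithm [12] over from semidefinite programming to an arbitrary symmetric cone $\bar\Omega$. The basic problem there is to solve

$$\langle a_i,x\rangle\le b_i,\quad i=1,\dots,m,\qquad x\in\bar\Omega,\quad \mathrm{tr}(x)=1, \tag{1.1}$$

where $\|a_i\|\le 1$ in the Euclidean norm of the underlying Jordan algebra. An *$\epsilon$-solution* is a point of $\bar\Omega$ of trace one that violates each inequality by at most $\epsilon$. If (1.1) is feasible, the algorithm finds an $\epsilon$-solution of rank $O(\epsilon^{-2}\ln m)$. Low rank is the main attraction of the method, so one would like to know what rank is really needed.

We answer this question for every symmetric cone. The answer depends on the cone only through $d(k)$, the least dimension of a face of rank $k$. Up to absolute factors in rank and accuracy, the worst-case error at rank $k$ is

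$$\sqrt{\frac{\min\{d(k),\ \ln (m/d(k))\}}{k\,d(k)}}$$

when $m\ge 2d(k)$, and zero otherwise (Theorem 1). In particular, rank $O((\ln m)^{1/3}\epsilon^{-2/3})$ suffices for semidefinite programming, and rank $O((\ln m)^{1/2}\epsilon^{-1})$ suffices for every symmetric cone. Both orders are sharp in the worst case for small $\epsilon$ and $\epsilon^{-2}\le m\le\exp(\epsilon^{-2})$ (Corollary 1).

A deterministic modification of Hazan's algorithm keeps every iterate within these two bounds (Theorem 2). It also adapts to the data. Its rank is within a factor $O(\ln m)$ of the least rank to which every point can be reduced, inside its own face, while changing the given functionals by at most $\epsilon$ (Theorem 3).

The existence of exact solutions for small $m$ is the Barvinok–Pataki theorem [2], [18]; see [7] for Jordan algebras. For approximate solutions of general systems, the published bounds known to us are of order $\epsilon^{-2}$, up to logarithms. They come from Frank–Wolfe steps [6], [12], [13], from rank-one sketches [4], or from randomized rounding [8], [19], which gives relative errors for positive data. Rank $O(1/\epsilon)$ is known for constraints of Max-Cut type [3], [16]. For the nonnegative orthant our estimate is close to classical consequences of the theorems of Spencer [20] and Gluskin [11], and we do not claim that case as new.

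Our starting point is the proof of Proposition 5 in [6]. It bounds the *trace* of the Hessian of the smoothing function, although only the largest eigenvalue is used afterwards. The trace bound shows that a face of dimension $d$ contains directions whose curvature is $d$ times smaller. We follow such directions and leave the $k$ largest eigenvalues untouched. The rank then drops below $2k$ along a path whose squared step lengths add up to $O(1/k)$.

Several ingredients are borrowed. The walk with exponential weights and frozen heavy constraints is adapted from Lovett and Meka [15] and Levy, Ramadas and Rothvoss [14]. The benchmark in Theorem 3 is modeled on Bansal's use of hereditary discrepancy [1]. Separate treatment of large eigenvalues occurs in trace estimation [17] and in iterative rounding of semidefinite programs [21]. Frank–Wolfe methods with in-face steps were studied in [10].

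**2. Jordan-algebraic concepts.** We use the notation of [5] and [6]:

- $V$ is a finite-dimensional Euclidean Jordan algebra of rank $r$ with identity $e$, and $l$ is the number of its simple components;
- $\langle x,y\rangle=\mathrm{tr}(x\circ y)$ and $\|x\|=\langle x,x\rangle^{1/2}$;
- $\bar\Omega$ is the cone of squares, and $\Delta=\{x\in\bar\Omega:\mathrm{tr}(x)=1\}$ is the generalized simplex;
- $x=\sum_{p=1}^r\lambda_p g_p$ denotes a spectral decomposition with respect to a Jordan frame, and $\mathrm{rank}(x)$ is the number of nonzero $\lambda_p$;
- $\mathrm{supp}(x)$ is the sum of the $g_p$ with $\lambda_p\neq0$;
- for an idempotent $g$, $V(1,g)=\{x:g\circ x=x\}$;
- $P$ is the quadratic representation, so that $P(g)$ is the orthogonal projection onto $V(1,g)$.

The space $V(1,g)$ is a subalgebra with identity $g$ and rank equal to $\mathrm{rank}(g)$. The faces of $\bar\Omega$ are the sets $\bar\Omega\cap V(1,g)$. If $u\in V(1,g)$ and $u'\in V(1,e-g)$, the eigenvalues of $u+u'$ are those of $u$ and of $u'$, computed in these subalgebras.

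A Jordan frame is an orthonormal system, so $\|x\|^2=\sum\lambda_p^2$. Thus a point of $\Delta$ of rank at most $j$ has $\|x\|^2\ge 1/j$. The extreme values of $\langle c,\cdot\rangle$ on $\Delta$ are $\lambda_{\min}(c)$ and $\lambda_{\max}(c)$, and the diameter of $\Delta$ is at most $\sqrt2$ [6, Section 7 and Lemma 1]. We also use the rank inequality [6, Theorem 2]:

$$\mathrm{rank}(x+y)\le \mathrm{rank}(x)+\mathrm{rank}(y),\qquad x,y\in\bar\Omega. \tag{2.1}$$

For $1\le k\le r$ put

$$d(k)=\min\{\dim V(1,g):\ g^2=g,\ \mathrm{rank}(g)=k\}, \tag{2.2}$$

and put $d(k)=\infty$ for $k>r$.

**Proposition 1.** *We have $d(k+k')\ge d(k)+d(k')$ and*

$$d(k)\ge\max\{k,\ k^2/(2l)\}. \tag{2.3}$$

*If $k\le l$, or if $V$ is a sum of $l$ copies of $\mathrm{Herm}(n,\mathbf R)$ and $k\le n$, then*

$$d(k)\le k+k^2/(2l). \tag{2.4}$$

*Proof.* An idempotent of rank $k+k'$ is a sum of orthogonal idempotents $g,g'$ of ranks $k,k'$. The spaces $V(1,g)$ and $V(1,g')$ are orthogonal and lie in $V(1,g+g')$. This gives superadditivity and, since $d(1)=1$, the bound $d(k)\ge k$.

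Suppose that $g$ has rank $k_p$ in the $p$-th simple component. The off-diagonal Peirce spaces of a simple algebra are nonzero [5, Chapter IV], so

$$\dim V(1,g)\ge\sum_p k_p(k_p+1)/2\ge k^2/(2l).$$

The first inequality is an equality if all $k_p\le1$ or if all components are real matrix algebras. Choosing $k_p\le\lceil k/l\rceil$ gives (2.4). □

**3. Auxiliary functions.** Fix an integer $k\ge2$ and let $\theta=2/k$. For $\lambda\ge0$ define

$$\psi(\lambda)=\max_{0\le u\le\theta}\Big(\lambda u-\frac{u^2}{2}\Big).$$

Thus $\psi(\lambda)=\lambda^2/2$ on $[0,\theta]$, and $0\le\psi(\lambda)\le\theta\lambda$ for all $\lambda\ge 0$. For $x\in\bar\Omega$ with eigenvalues $\lambda_p$, let

$$\Psi(x)=\sum_p\psi(\lambda_p).$$

**Proposition 2.** *For $x,s\in\Delta$ and $0\le\alpha\le1$,*

$$0\le\Psi(x)\le\theta,\qquad \Psi((1-\alpha)x+\alpha s)\ge\Psi(x)-\alpha\theta. \tag{3.1}$$

*Proof.* The first claim follows from $0\le\psi(\lambda)\le\theta\lambda$. Let $x=\sum\lambda_pg_p$ and $u=\sum\min\{\lambda_p,\theta\}g_p$. Then $\Psi(x)=\langle u,x\rangle-\|u\|^2/2$, and $\langle u,\cdot\rangle$ takes values in $[0,\theta]$ on $\Delta$.

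Let $z=(1-\alpha)x+\alpha s$ have the spectral decomposition $\sum\mu_ph_p$, and put $u_p=\langle u,h_p\rangle\in[0,\theta]$. Bessel's inequality gives

$$\Psi(z)\ge\sum_p\Big(\mu_pu_p-\frac{u_p^2}{2}\Big)\ge\langle u,z\rangle-\frac{\|u\|^2}{2}=\Psi(x)+\alpha\langle u,s-x\rangle\ge\Psi(x)-\alpha\theta .$$

□

We now describe the step that lowers the rank. Let $y\in\Delta$ have rank at least $2k$, and fix a spectral decomposition of $y$. Let $g$ be the sum of the primitive idempotents belonging to its $k$ smallest positive eigenvalues. Put

$$S(y)=\{v\in V(1,g):\ \langle g,v\rangle=\langle y,v\rangle=0\},\qquad \dim S(y)\ge d(k)-2. \tag{3.2}$$

Given a unit vector $v\in S(y)$ and a number $0<\beta\le1/k$, let $\delta$ be the largest $t\in[0,\beta]$ with $y+tv\in\bar\Omega$. The passage from $y$ to $y+\delta v$ is called a *move* of length $\delta$. The move is *full* if $\delta=\beta$ and *short* otherwise.

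**Lemma 1.** *We have $\delta>0$. For $0\le t\le\delta$ the point $y+tv$ lies in $\Delta$, and*

$$\Psi(y+tv)=\Psi(y)+t^2/2. \tag{3.3}$$

*No move increases the rank, and a short move decreases it.*

*Proof.* Write $y=y_1+y_0$ with $y_1\in V(1,g)$ and $y_0\in V(1,e-g)$. Only $y_1$ is changed, and the trace is preserved because $\mathrm{tr}(v)=\langle g,v\rangle=0$.

At least $k$ other eigenvalues of $y$ are as large as every eigenvalue of $y_1$. Hence the eigenvalues of $y_1$ in $V(1,g)$ belong to $(0,1/k]$, and in particular $\delta>0$. Since $\lambda_{\max}(v)\le\|v\|=1$, the eigenvalues of $y_1+tv$ belong to $[0,\theta]$ for $0\le t\le\delta$. Their contribution to $\Psi$ is therefore

$$\tfrac12\|y_1+tv\|^2=\tfrac12\|y_1\|^2+\tfrac12t^2 ,$$

where we used $\langle y_1,v\rangle=\langle y,v\rangle=0$.

The element $y_1$ has full rank in $V(1,g)$, so the rank cannot increase. If $\delta<\beta$, then $y_1+\delta v$ has a zero eigenvalue in $V(1,g)$. □

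Directions are found by averaging. Suppose that $\|a_i\|\le1$, $w_i\ge0$, and $S$ is a subspace of dimension $n\ge1$. By Bessel's inequality, every orthonormal basis of $S$ contains a vector $v$ with

$$\sum_i w_i\langle a_i,v\rangle^2\le\frac1n\sum_i w_i. \tag{3.4}$$

Finally, we need the smoothing function of [6]:

$$f_K(x)=\frac1K\ln\sum_{i=1}^m\exp\big(K(\langle a_i,x\rangle-b_i)\big),\qquad K>0 .$$

Let $w_i(x)$ be the $i$-th term of this sum divided by the whole sum. Then $\nabla f_K(x)=\sum w_i(x)a_i$. Put

$$Q_x(h)=\sum_i w_i(x)\langle a_i,h\rangle^2,\qquad M(x)=\max_i(\langle a_i,x\rangle-b_i).$$

**Proposition 3.** *Suppose that $\|a_i\|\le1$ for all $i$. Then $f_K$ is convex, and*

$$M(x)\le f_K(x)\le M(x)+\frac{\ln m}{K}, \tag{3.5}$$

$$f_K(x+h)\le f_K(x)+\langle\nabla f_K(x),h\rangle+\frac K2\|h\|^2. \tag{3.6}$$

*If $\|h\|\le1/K$, then also*

$$f_K(x+h)\le f_K(x)+\langle\nabla f_K(x),h\rangle+KQ_x(h). \tag{3.7}$$

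*Proof.* Convexity, (3.5) and the Hessian bound behind (3.6) are Propositions 2, 3 and 5 of [6]. For (3.7), write

$$f_K(x+h)-f_K(x)=\frac1K\ln\sum_i w_i(x)\exp(K\langle a_i,h\rangle).$$

Now use $\exp(u)\le1+u+u^2$ for $|u|\le1$, and then $\ln(1+z)\le z$. □

**4. Feasibility problem.** Let $\mathcal E(m,j)$ be the least $\epsilon\ge0$ such that every feasible system (1.1) with $\|a_i\|\le1$ has an $\epsilon$-solution of rank at most $j$. With $d=d(k)$, put

$$\varphi(m,k)=\sqrt{\frac{\min\{d,\ln(m/d)\}}{kd}}\quad\text{if } m\ge2d,\qquad \varphi(m,k)=0\quad\text{if } m<2d .$$

**Theorem 1.** *For every Euclidean Jordan algebra $V$ and all integers $m\ge1$, $k\ge2$,*

$$\mathcal E(m,2k)\le12\,\varphi(m,k),\qquad \mathcal E(m,\lfloor k/2\rfloor)\ge\tfrac16\,\varphi(m,k). \tag{4.1}$$

The main case of the upper bound is the following.

**Proposition 4.** *Let $d=d(k)\ge8$, $m\ge2d$ and $\Lambda=1+\ln(4m/d)$. Suppose that $\|P(g)a_i\|\le1$ for all $i$ and all idempotents $g$ of rank $k$. From any $x\in\Delta$, at most $\mathrm{rank}(x)+\max\{4k,d\Lambda/2\}$ moves lead to a point $y\in\Delta$ with $\mathrm{rank}(y)<2k$ and*

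$$\langle a_i,y-x\rangle\le12\sqrt{\frac{\ln(m/d)}{kd}},\qquad i=1,\dots,m. \tag{4.2}$$

*Proof.* Set

$$\tau=\sqrt{kd\Lambda/8},\qquad \beta=\min\{1/\tau,1/k\},\qquad q=\lfloor d/4\rfloor .$$

To the current point $y$, initially $x$, attach the weights $w_i=\exp(\tau\langle a_i,y-x\rangle)$ and their sum $\Phi$. While $\mathrm{rank}(y)\ge2k$, make the following move.

Let $I$ be the set of indices of the $q$ largest weights, with ties broken arbitrarily. The vectors of $S(y)$ orthogonal to all $a_i$, $i\in I$, form a subspace of dimension at least $d-2-q\ge d/2$. Apply (3.4) to the vectors $P(g)a_i$, with $g$ as in (3.2). It gives a unit vector $v$ in this subspace with

$$\sum_i w_i\langle a_i,v\rangle^2\le 2\Phi/d .$$

Choose the sign of $v$ so that $\sum w_i\langle a_i,v\rangle\le0$, and move along $v$.

By (3.1) and (3.3), the lengths of the moves satisfy

$$\sum\delta^2\le2\theta=4/k. \tag{4.3}$$

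So there are at most $4/(k\beta^2)=\max\{4k,d\Lambda/2\}$ full moves. By Lemma 1 there are at most $\mathrm{rank}(x)$ short ones. Hence the procedure stops, and then $\mathrm{rank}(y)<2k$.

In each move $|\tau\delta\langle a_i,v\rangle|\le1$. The inequality $\exp(u)\le1+u+u^2$ shows that $\Phi$ is multiplied by at most $1+2\tau^2\delta^2/d$. By (4.3), at all times

$$\Phi\le m\exp\Big(\frac{8\tau^2}{kd}\Big)=m\exp(\Lambda).$$

A weight $w_i$ can change only in a move with $i\notin I$. Before such a move $w_i\le\Phi/(q+1)\le4\Phi/d$, and the move multiplies $w_i$ by at most $\exp(1)$. All weights start at $1$, so they never exceed

$$\exp(1)\,\frac{4m}{d}\,\exp(\Lambda)=\exp(2\Lambda).$$

Therefore

$$\langle a_i,y-x\rangle\le\frac{2\Lambda}{\tau}=\sqrt{\frac{32\Lambda}{kd}}.$$

Since $m/d\ge2$, we have $\Lambda\le4.5\ln(m/d)$, and (4.2) follows. □

*Proof of Theorem 1.* We begin with the upper bound. Let $x$ solve (1.1), and write $d=d(k)$. We may assume that $k\le r$.

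Suppose that $m<2d$. Among the points $y\in\Delta$ with $\langle a_i,y\rangle=\langle a_i,x\rangle$ for all $i$, take one of least rank. If its rank exceeds $2k$, Proposition 1 gives

$$\dim V(1,\mathrm{supp}(y))\ge2d+1\ge m+2 .$$

This space then contains some $v\ne0$ orthogonal to $e$ and to all $a_i$. Following $v$ from $y$ to the relative boundary of the face lowers the rank, which is a contradiction. Thus $\mathcal E(m,2k)=0$.

Now let $m\ge2d$. Write $x=\sum\lambda_pg_p$ with $\lambda_1\ge\dots\ge\lambda_r$, and put

$$\mu=\sum_{p>k}\lambda_p,\qquad y=\sum_{p\le k}(\lambda_p+\mu/k)g_p\in\Delta .$$

Since $\lambda_p\le(1-\mu)/k$ for $p>k$,

$$\|x-y\|^2\le\frac{\mu^2}{k}+\frac{\mu(1-\mu)}{k}\le\frac1k .$$

So $y$ is a $k^{-1/2}$-solution of rank at most $k$. This is enough if $\ln(m/d)\ge d$, when $\varphi=k^{-1/2}$. It is also enough if $d\le7$, when $\varphi\ge(11k)^{-1/2}$. In the remaining case Proposition 4 applies.

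For the lower bound we may assume that $m\ge2d$. Take an idempotent $g$ of rank $k$ with $\dim V(1,g)=d$. By Lemma 3 of the Appendix, there are unit vectors $a_1,\dots,a_m\in V(1,g)$ such that

$$\max_i\langle a_i,z\rangle\ge\sqrt{\frac{\min\{d,\ln(m/d)\}}{18\,d}}\;\|z\|,\qquad z\in V(1,g). \tag{4.4}$$

Put $b_i=\langle a_i,g/k\rangle$, so that $g/k$ solves (1.1).

Let $y\in\Delta$ have rank at most $k/2$, and put $z=P(g)y-g/k$. By Lemma 2 of the Appendix, $P(g)y$ has rank at most $k/2$. Hence at least $k/2$ eigenvalues of $z$ in $V(1,g)$ equal $-1/k$, and

$$\|P(g)y-g/k\|^2\ge\frac1{2k}. \tag{4.5}$$

Since $\langle a_i,y\rangle-b_i=\langle a_i,z\rangle$, inequalities (4.4) and (4.5) show that $y$ violates some constraint by at least $\varphi(m,k)/6$. □

**Remark 1.** The upper bound is constructive and deterministic. Given $x$, it requires spectral decompositions and a number of arithmetic operations polynomial in $m$ and $\dim V$.

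Let $R(m,\epsilon)$ be the least $j$ with $\mathcal E(m,j)\le\epsilon$, and put

$$\rho=\min\big\{(l\ln m)^{1/3}\epsilon^{-2/3},\ (\ln m)^{1/2}\epsilon^{-1}\big\}. \tag{4.6}$$

**Corollary 1.** *Let $m\ge2$ and $0<\epsilon\le1$.*

*i) For every $V$ we have $R(m,\epsilon)\le2\lceil12\rho\rceil$.*

*ii) There is an absolute constant $\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$ and $\epsilon^{-2}\le m\le\exp(\epsilon^{-2})$. Suppose that $l\ge\rho$, or that $V$ is a sum of $l$ copies of $\mathrm{Herm}(n,\mathbf R)$ with $n\ge\rho$. Then $R(m,\epsilon)\ge\rho/80$.*

*Proof.* For $k=\lceil12\rho\rceil$, inequality (2.3) gives

$$k\,d(k)\ge144\,\epsilon^{-2}\ln m. \tag{4.7}$$

Hence $12\varphi(m,k)\le\epsilon$, which proves i).

For ii), take $k=\lfloor\rho/40\rfloor$ and $d=d(k)$. If $\epsilon_0$ is small, then $k\ge2$. By (2.4), (4.6) and $\epsilon^{-2}\le m$,

$$kd\le k^2+\frac{k^3}{2l}\le\frac{\ln m}{800\,\epsilon^2},\qquad d\le\rho+\frac{\rho^2}{l}\le2(m\ln m)^{2/3}.$$

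For small $\epsilon_0$ the number $m$ is large, so the second estimate gives $m\ge2d$ and $\ln(m/d)\ge\frac14\ln m$. Also $k\le\epsilon^{-2}/40$, because $\ln m\le\epsilon^{-2}$. Therefore

$$\varphi(m,k)^2\ge\min\Big\{\frac1k,\ \frac{\ln m}{4kd}\Big\}\ge40\,\epsilon^2 .$$

By Theorem 1, $\mathcal E(m,\lfloor k/2\rfloor)>\epsilon$. Thus $R(m,\epsilon)\ge(k+1)/2\ge\rho/80$. □

**Remark 2.** In the range of ii), the optimal exponent of $1/\epsilon$ is $2/3$ for one large semidefinite block. It is $1$ for linear or second-order cone programming with sufficiently many blocks.

**5. Hazan's algorithm with iterates of bounded rank.** Proposition 4 can be applied to the output of any solver. We now show that high rank can be avoided during the whole computation.

Let $m\ge2$, $\|a_i\|\le1$, $0<\epsilon\le1$ and $k\ge4$. Put

$$K=\frac{2\ln m}{\epsilon},\qquad T=\Big\lceil\frac{64\ln m}{\epsilon^2}\Big\rceil,\qquad \beta=\min\Big\{\frac1K,\frac1k\Big\},\qquad f=f_K .$$

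Start from a primitive idempotent $x_0$. For $t=0,\dots,T-1$, perform two steps.

*Step 1.* Find a primitive idempotent $s_t$ with

$$\langle\nabla f(x_t),s_t\rangle\le\lambda_{\min}(\nabla f(x_t))+\epsilon/8,$$

and set $y=(1-\alpha_t)x_t+\alpha_ts_t$, where $\alpha_t=2/(t+2)$.

*Step 2.* While $\mathrm{rank}(y)\ge2k$, take a unit vector $v\in S(y)$ minimizing $Q_y$, choose its sign so that $\langle\nabla f(y),v\rangle\le0$, and move along $v$. Then set $x_{t+1}=y$.

Step 1 is the step of [6], and the methods of [6, Section 7] apply to it. Step 2 works in subalgebras of rank $k$. It is well defined because $\dim S(y)\ge k-2\ge2$. We call a move *admissible* if

$$Q_y(v)\le\kappa,\qquad\text{where}\quad\kappa=\frac{k\epsilon^2}{64\ln m}. \tag{5.1}$$

This condition can be checked while the algorithm runs.

**Theorem 2.** *i) All points produced by the algorithm have rank at most $2k$. The total number of moves is at most*

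$$T+\frac4k\max\{K,k\}^2\,\big(1+2\ln(T+1)\big).$$

*ii) If all moves are admissible, then $M(x_T)\le\min_\Delta M+\epsilon$. In particular, either $x_T$ is an $\epsilon$-solution or (1.1) is infeasible.*

*iii) All moves are admissible if $k\,d(k)\ge128\,\epsilon^{-2}\ln m$. This holds for $k=\lceil12\rho\rceil$, with $\rho$ given by (4.6).*

*Proof.* i) By (2.1), Step 1 raises the rank by at most one. Together with Lemma 1 this gives the rank bound, and shows that there are at most $T$ short moves.

A full move increases $\Psi$ by $\beta^2/2$, and a short move does not decrease it. By (3.1), Step 1 decreases $\Psi$ by at most $\alpha_t\theta$, and $\Psi$ stays in $[0,\theta]$. So the number of full moves is at most $2\theta\beta^{-2}(1+\sum\alpha_t)$. It remains to note that $\sum\alpha_t\le2\ln(T+1)$.

ii) Put $\gamma=2K\kappa$ and $F=f-\gamma\Psi$. Then $\gamma\theta=\epsilon/8$, so

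$$f-\epsilon/8\le F\le f\quad\text{on }\Delta. \tag{5.2}$$

By (3.7), an admissible move of length $\delta$ increases $f$ by at most $K\kappa\delta^2$. By (3.3), it increases $\gamma\Psi$ by exactly this amount. Hence Step 2 does not increase $F$.

Let $f^*=\min_\Delta f$, and let $y$ be the point obtained in Step 1. Convexity and the choice of $s_t$ give

$$\langle\nabla f(x_t),s_t-x_t\rangle\le f^*-f(x_t)+\epsilon/8 .$$

By (3.6) and $\|s_t-x_t\|^2\le2$,

$$f(y)\le(1-\alpha_t)f(x_t)+\alpha_t(f^*+\epsilon/8)+K\alpha_t^2 .$$

By (3.1),

$$\gamma\Psi(y)\ge\gamma\Psi(x_t)-\alpha_t\epsilon/8\ge(1-\alpha_t)\gamma\Psi(x_t)-\alpha_t\epsilon/8 .$$

Subtracting, and using $F(x_{t+1})\le F(y)$, we see that $h_t=F(x_t)-f^*-\epsilon/4$ satisfies

$$h_{t+1}\le(1-\alpha_t)h_t+K\alpha_t^2 .$$

Since $\alpha_0=1$, we have $h_1\le K\le 4K/3$. If $h_t\le4K/(t+2)$, then

$$h_{t+1}\le\frac{4K(t+1)}{(t+2)^2}\le\frac{4K}{t+3}.$$

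Thus $h_T\le4K/(T+2)\le\epsilon/8$, and (5.2) gives $f(x_T)\le f^*+\epsilon/2$. Finally, by (3.5),

$$M(x_T)\le f(x_T)\le f^*+\epsilon/2\le\min_\Delta M+\epsilon .$$

iii) We have $\dim S(y)\ge d(k)-2\ge d(k)/2$. So (3.4) gives $Q_y(v)\le2/d(k)\le\kappa$. The last assertion follows from (4.7). □

**Remark 3.** The exponent $2/3$ cannot be guaranteed without Step 2. Let $V=\mathrm{Herm}(n,\mathbf R)$ and let the $a_i$ be diagonal. Then every $s_t$ may be chosen diagonal, and the iterates of Step 1 alone stay in the subalgebra $\mathbf R^n$. For large $n$ and in the range of Corollary 1 ii), suitable diagonal data force rank of order $\epsilon^{-1}\sqrt{\ln m}$ there.

For particular data a much smaller $k$ may suffice. Given $a_1,\dots,a_m$, define

$$\mathcal H(j)=\sup_{x\in\Delta}\ \min_y\ \max_i|\langle a_i,y-x\rangle|,$$

where $y$ runs over the points of $\Delta\cap V(1,\mathrm{supp}(x))$ of rank at most $j$. This is the best error that can be guaranteed for these functionals by any rank reduction that stays in the face of its input, whatever its running time. Let $R_a(\epsilon)$ be the least $j$ with $\mathcal H(j)\le\epsilon$.

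**Theorem 3.** *All moves of the algorithm are admissible if, for some integer $j\ge1$,*

$$k\ge4j\,\max\{1,\ 64\,\epsilon^{-2}\,\mathcal H(j)^2\ln m\}. \tag{5.3}$$

*Run the algorithm with $k=4,8,16,\dots$, abandoning a run at its first inadmissible move. The first completed run satisfies $M(x_T)\le\min_\Delta M+\epsilon$, and all points produced have rank at most*

$$\min\Big\{1024\,R_a(\epsilon)\ln m,\quad 16\,R_a\Big(\frac{\epsilon}{8\sqrt{\ln m}}\Big)\Big\}.$$

*Proof.* Consider a move from $y$, with $g$ as in (3.2). Since $k\ge4j$, the algebra $V(1,g)$ contains two orthogonal idempotents $g',g''$ of rank $2j$.

Apply the definition of $\mathcal H(j)$ to $x=g'/(2j)$. We obtain $y'\in\Delta\cap V(1,g')$ of rank at most $j$ such that $z'=y'-g'/(2j)$ satisfies $|\langle a_i,z'\rangle|\le\mathcal H(j)$ for all $i$. Moreover,

$$\mathrm{tr}(z')=0,\qquad \|z'\|^2=\|y'\|^2-\frac1{2j}\ge\frac1{2j}.$$

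Thus $v'=z'/\|z'\|$ is a traceless unit vector of $V(1,g')$ with $|\langle a_i,v'\rangle|\le\sqrt{2j}\,\mathcal H(j)$. In the same way we find $v''\in V(1,g'')$.

The vectors $v',v''$ are orthonormal, and the plane they span contains a unit vector $v$ orthogonal to $y$. Then $v\in S(y)$ and $|\langle a_i,v\rangle|\le2\sqrt j\,\mathcal H(j)$ for all $i$. By (5.3),

$$Q_y(v)\le4j\,\mathcal H(j)^2\le\kappa .$$

The direction chosen in Step 2 minimizes $Q_y$, so the move is admissible.

For $j=R_a(\epsilon)$, the right side of (5.3) is at most $256j\ln m$. For $j=R_a(\epsilon/(8\sqrt{\ln m}))$, it equals $4j$. Doubling overshoots either value by a factor of at most two. The remaining claims now follow from Theorem 2. □

**6. Optimization problem and extensions.** For a smooth convex function, $k$ exact Frank–Wolfe steps give rank at most $k$ and error $O(\Gamma/k)$, where $\Gamma$ bounds the largest eigenvalue of the Hessian [6, Theorem 1]. In terms of $\Gamma$ this trade-off cannot be improved [13]. In terms of the trace of the Hessian the answer is different.

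**Theorem 4.** *Let $3\le k\le r$, $d=d(k)$ and $\Theta>0$.*

*i) Let $f$ be convex and twice continuously differentiable on a neighbourhood of $\Delta$, and let its Hessian $H_f$ have trace at most $\Theta$ on $\Delta$. Then some $y\in\Delta$ of rank less than $2k$ satisfies*

$$f(y)\le\min_\Delta f+\frac{2\Theta}{k(d-2)} .$$

*ii) There is a convex quadratic function $f$ whose Hessian has trace $\Theta$ and such that $f(y)\ge\min_\Delta f+\Theta/(4kd)$ for all $y\in\Delta$ of rank at most $k/2$.*

*Proof.* i) Fix $\gamma>\Theta/(d-2)$, and let $y$ minimize $f-\gamma\Psi$ on $\Delta$. Suppose that $\mathrm{rank}(y)\ge2k$. Since $H_f(y)$ is positive semidefinite, (3.2) gives a unit vector $v\in S(y)$ with $\langle v,H_f(y)v\rangle\le\Theta/(d-2)$.

Apply Lemma 1 to $v$ and $-v$. For small $|t|$ the point $y+tv$ lies in $\Delta$ and $\Psi(y+tv)=\Psi(y)+t^2/2$. So $f-\gamma\Psi$ has a negative second derivative along this line at $y$, which contradicts minimality.

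Hence $\mathrm{rank}(y)<2k$, and $f(y)\le\min_\Delta f+\gamma\theta$ by (3.1). Now let $\gamma$ decrease to $\Theta/(d-2)$, and use the compactness of the set of points of $\Delta$ of rank less than $2k$.

ii) Take $g$ of rank $k$ with $\dim V(1,g)=d$, and put

$$f(y)=\frac{\Theta}{2d}\,\|P(g)y-g/k\|^2 .$$

Then $f(g/k)=0$, and the claim follows from (4.5). □

By (2.3), the error in i) is $O(\Theta/k^3)$ in a simple algebra and $O(\Theta/k^2)$ in any algebra. For example, the mean of the squares $(\langle a_i,x\rangle-b_i)^2$ with $\|a_i\|\le1$ has $\Theta\le2$. Over positive semidefinite matrices of trace one it therefore has an $\epsilon$-minimizer of rank $O(\epsilon^{-1/3})$, for any $m$.

Consider next the minimization of $\langle c,x\rangle$, with $\|c\|\le1$, over a feasible system (1.1). Append the inequality $\langle c,x\rangle\le c_{\mathrm{opt}}$, where $c_{\mathrm{opt}}$ is the optimal value. The upper bounds of Section 4 then apply with $m+1$ in place of $m$. Bisection on the value, as in [6, Section 6], uses $O(\ln(2/\epsilon))$ runs of the algorithm of Section 5. It gives an $\epsilon$-solution with $\langle c,x\rangle\le c_{\mathrm{opt}}+2\epsilon$.

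A constraint $\mathrm{tr}(x)\le t$ reduces to the trace-one case by scaling and adding a slack variable. This replaces $l$ by $l+1$ and multiplies the errors by $t$.

Corollary 1 i) also holds when some components are infinite-dimensional spin factors. Indeed, the $a_i$ and a feasible point lie in a finite-dimensional subalgebra with the same identity and the same number of components.

**7. Appendix.** We prove the two lemmas used in the lower bounds.

**Lemma 2.** *If $g$ is an idempotent and $y\in\bar\Omega$, then $\mathrm{rank}(P(g)y)\le\mathrm{rank}(y)$.*

*Proof.* For $\eta>0$ the element $g+\eta e$ is invertible, so $P(g+\eta e)$ is a linear automorphism of $\bar\Omega$ [5, Proposition III.2.2]. It permutes the extreme rays, and these are the rays spanned by primitive idempotents [5, Proposition IV.3.2].

Let $\eta\to0$. By continuity of eigenvalues, $P(g)$ maps each primitive idempotent to an element of $\bar\Omega$ of rank at most one. Apply this to a spectral decomposition of $y$ and use (2.1). □

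The next construction is standard in the study of Euclidean sections of the cube; compare [9].

**Lemma 3.** *Let $W$ be a Euclidean space of dimension $d$, and let $m\ge2d$. There are unit vectors $a_1,\dots,a_m\in W$ such that*

$$\max_i\langle a_i,z\rangle\ge\sqrt{\frac{\min\{d,\ln(m/d)\}}{18\,d}}\;\|z\|,\qquad z\in W .$$

*Proof.* Put

$$t=\min\{d,\ \max\{1,\lfloor\log_3(m/d)\rfloor\}\}.$$

Then $t\ge\min\{d,\ln(m/d)\}/(2\ln3)$. Split $W$ into $N=\lceil d/t\rceil$ orthogonal subspaces of dimension at most $t$. Note that $N\le d$ and $N\le2d/t$.

In each subspace choose a maximal set of unit vectors with pairwise distances greater than $1$. Comparing volumes shows that it has at most $3^t$ elements, and for $t=1$ it has two. In either case the total number of vectors is at most $m$. Repeat some of them, if necessary, to have exactly $m$.

By maximality, every unit vector in one of the subspaces is within distance $1$ of a chosen vector, and so has scalar product at least $1/2$ with it. The projection of $z$ onto some subspace has norm at least $\|z\|/\sqrt N$. Therefore

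$$\max_i\langle a_i,z\rangle\ge\frac{\|z\|}{2\sqrt N}\ge\sqrt{\frac{t}{8d}}\;\|z\| .$$

It remains to note that $16\ln3<18$. □

**8. Concluding remarks.** For Euclidean-normalized constraints on the generalized simplex, the rank needed for a given accuracy is governed by the least dimension of a face of that rank. The same quantity governs exact solutions. Theorem 1 thus joins the Barvinok–Pataki bound to the $\epsilon^{-2}$ bound, which is of the right order only when the number of constraints is exponentially large.

The algorithm of Section 5 lowers the rank but not the number of eigenvector steps, which remains of order $\epsilon^{-2}\ln m$. Its guarantee involves $\ln m$ rather than $\ln(m/d(k))$. One application of the procedure in Theorem 1 to its output removes this difference, at the cost of adding the error $12\varphi(m,k)$ for the value of $k$ used there. We do not know whether the factor $\ln m$ in Theorem 3 can be reduced by a polynomial-time method.
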